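# How to Use Expert Advice in Any Metric Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online prediction with the advice of $N$ experts. The goal is a regret bound with leading term $C\sqrt{L^*\ln N}$, where the loss $L^*$ of the best expert is not known in advance. Yaroshinsky, El-Yaniv and Seiden (2004) obtained $C=\sqrt2$ for the absolute loss and $C=3/\sqrt2$ for the 0/1 loss over a finite alphabet. The second constant was later reduced to $2$.

Both losses are metrics. We prove that for every $N$, the optimal constant is the same for all metric losses of unit scale, and equals the optimal constant for predicting bits. It is smaller than $1.32$ for all $N$, it is about $1.11$ for $N=2$, and it tends to $1$ as $N$ grows. Only the distances between the experts' predictions need to be bounded. We also give an explicit algorithm whose constant tends to $1$ in every metric space. For the absolute and 0/1 losses, a simpler version has regret at most $\sqrt{\Lambda_NL^*}+\Lambda_N+1$ on every finite sequence, where $\Lambda_N\le\min\{\sqrt3\ln N,\ \ln N+\ln\ln N+2\}$.

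**Keywords:** online learning, expert advice, metric losses, small-loss regret bounds

## 1. Introduction

A learner who predicts with expert advice faces a sequence of trials. In each trial it sees the predictions of $N$ experts, makes its own prediction, and pays for the discrepancy between that prediction and the outcome. No statistical assumptions are made. Performance is measured by the *regret*, which is the learner's total loss minus the total loss $L^*$ of the best expert.

Following Yaroshinsky, El-Yaniv, and Seiden (2004), we call a regret bound *canonical* if its leading term for large $L^*$ is $C\sqrt{L^*\ln N}$. Their WMVP algorithm approaches $C=\sqrt2$ for the absolute loss and $C=3/\sqrt2$ for the 0/1 loss. They asked for tight bounds, for canonical bounds on finite sequences, and about the relation between multi-class and binary prediction.

Methods that apply to all bounded losses cannot go below $C=\sqrt2$ for large $N$. We show that the triangle inequality alone is enough to reach the optimal constant. Our main theorem says that any concave regret bound achievable for bits is achievable in every metric space, up to a factor $1+\varepsilon$ and an additive term independent of $L^*$. This covers real-valued regression, multi-class prediction, vector prediction under any norm, and structured prediction under, for example, the edit distance.

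All our algorithms use one prediction routine. It receives weights whose sum exceeds one, and removes the surplus from the pairs of experts that disagree most.

## 2. Problem definition, related work and our results

Let $(\mathcal D,d)$ be a metric space and let $N\ge2$. In each trial the algorithm receives advice $\xi_1,\dots,\xi_N\in\mathcal D$ and makes a possibly random prediction $\hat y$. It then sees the outcome $y\in\mathcal D$ and loses $d(\hat y,y)$. We fix the scale by assuming throughout that
$$d(\xi_i,\xi_j)\le1\quad\text{for all } i,j \text{ in every trial.}$$
The outcome may be arbitrarily far from the advice. The experts' losses $\ell_j=d(\xi_j,y)$ satisfy
$$|\ell_i-\ell_j|\le d(\xi_i,\xi_j)\le\ell_i+\ell_j\qquad\text{for all } i,j. \tag{1}$$

An oblivious adversary chooses the advice, the outcomes and the number of trials. We write $\mathbf L=(L_1,\dots,L_N)$ for the experts' cumulative losses, $L^*=\min_jL_j$, and $L_{\rm ALG}$ for the algorithm's expected total loss. The *binary game* has $\mathcal D=\{0,1\}$. The *absolute loss* game has $\mathcal D=[0,1]$. In the *0/1 loss* game, $\mathcal D$ is any alphabet and distinct symbols are at distance one.

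Our algorithms compute a distribution $p$ over the experts after seeing the advice, and follow expert $j$ with probability $p_j$. Their expected loss in a trial is $p\cdot\ell$. If $\mathcal D$ is a convex subset of a normed space, the prediction $\sum_jp_j\xi_j$ loses at most $p\cdot\ell$. Thus our absolute loss bounds hold for deterministic algorithms.

We write $\mathbf 1$ for the all-ones vector, $\mathbf e_j$ for the unit vectors, and $x_+=\max\{x,0\}$.

### 2.1. Algorithms that know a bound on $L^*$

Suppose a bound $k\ge L^*$ is given. For binary outcomes, Cesa-Bianchi et al. (1997), building on Vovk (1990), obtain regret $\sqrt{k\ln N}+\frac12\log_2N$, with an optimal leading constant. Haussler, Kivinen, and Warmuth (1998) treat the absolute loss with real outcomes. For arbitrary losses in $[0,1]$, the Hedge algorithm of Freund and Schapire (1997) has regret $\sqrt{2k\ln N}+\ln N$.

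Brânzei and Peres (2019) show that multi-class and binary prediction have the same leading term when $k=o(\ln N)$. Filmus et al. (2023) express the value of the binary game with known $k$ through random walks on trees. Their bound for unknown $L^*$ loses a logarithmic factor.

### 2.2. WMVP and other adaptive algorithms

When $L^*$ is unknown, the doubling algorithm $P^*$ of Cesa-Bianchi et al. (1997) gives $C=3.32$. The IAWM algorithm of Auer, Cesa-Bianchi, and Gentile (2002) gives $C=2.83$. WMVP improves on both by correcting the weights whenever the learning rate changes. AdaHedge (de Rooij et al., 2014) gives $C=2$ for all losses in $[0,1]$, which improves the 0/1 bound of WMVP but not its absolute loss bound. The second-order bound of Freund et al. (2026) has a sharp coefficient of $\ln N$, but includes the logarithm of the cumulative variance under the square root.

### 2.3. Bounds in terms of the number of trials

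For two experts, Harvey et al. (2020) show that the best regret achievable simultaneously at all times $t$ is $\gamma\sqrt t/2$, with $\gamma\approx1.307$. Harvey, Liaw, and Portella (2024) apply the same confluent hypergeometric potential to many experts. We use this function too. A recent algorithm of Cai et al., as reported by Calder and Drenska (2026), has regret $(1+O(\sqrt{\ln\ln N/\ln N}))\sqrt{t\ln N/2}$ at all times. Such bounds do not give canonical ones, since $t$ can be arbitrarily large compared with $L^*$.

### 2.4. Our results

Let $c_N(\mathcal D)$ be the infimum of all $c$ for which some algorithm has regret at most $c\sqrt{L^*}$ plus a constant independent of the sequence. Let $c_N$ denote its value for the binary game. The optimal canonical constant is thus $c_N(\mathcal D)/\sqrt{\ln N}$.

Theorem 6.1 and Corollary 6.1 show that $c_N(\mathcal D)=c_N$ for every metric space that has two points at distance one, and that $c_N^2=\ln N+O(\ln\ln N)$. The algorithm behind this equality is not efficient. We therefore first present an explicit algorithm, Trimmed Weighted Majority (TWM), and a variant TWM$^+$. Both come with finite sequence bounds. Table 1 compares the constants.

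*Table 1. Canonical constants for unknown $L^*$.*

| Algorithm | Reference | Loss | Constant $C$ |
|---|---|---|---|
| WMVP | Yaroshinsky et al. (2004) | Absolute | $\sqrt2+\varepsilon$ |
| WMVP | Yaroshinsky et al. (2004) | 0/1 | $3/\sqrt2+\varepsilon$ |
| AdaHedge | de Rooij et al. (2014) | Any loss in $[0,1]$ | $2$ |
| TWM | Theorem 4.1 | Absolute and 0/1 | $<1.32$, and $\to1$ as $N\to\infty$ |
| TWM$^+$ | Theorem 5.1 | Any metric | $\to1$ as $N\to\infty$ |
| Reduction to bits | Theorem 6.1 | Any metric | Within $\varepsilon$ of optimal for each $N$ |

## 3. The TRIM routine

The prediction routine appears in Figure 1. Every iteration either zeroes a coordinate or is the last one, so after sorting the pairs by distance the routine takes $O(N^2)$ steps. On the real line it yields a trimmed weighted mean. For the 0/1 loss it cancels conflicting votes, as in the majority vote algorithm of Boyer and Moore (1991).

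> **TRIM**$(w)$
>
> **Input:** the current advice, and weights $w_j\ge0$ with $\sum_jw_j\ge1$.
>
> - $p\leftarrow w$.
> - **While** $\sum_kp_k>1$:
>   - Choose $i,j$ with $p_i,p_j>0$ that maximize $d(\xi_i,\xi_j)$, allowing $i=j$.
>   - $p\leftarrow p-\mu(\mathbf e_i+\mathbf e_j)$, with the largest $\mu$ that keeps $p\ge0$ and $\sum_kp_k\ge1$.
> - **Return** $p$.

*Figure 1. The TRIM routine.*

The following notation is used throughout. Given $w$, $p=\mathrm{TRIM}(w)$ and a loss vector $\ell$, let $m$ and $M$ be the smallest and largest $\ell_j$ with $p_j>0$. Set
$$W=\sum_jw_j,\quad \kappa=\frac{W-1}2,\quad \theta=M-m,\quad \bar\ell_j=\min\{\ell_j,M\},\quad J=\{j:\ell_j<m\}.$$

**Lemma 3.1** (*Trimming*). *If $\ell$ satisfies (1), then $\sum_{j\in J}w_j\le2\kappa$ and*
$$w\cdot\bar\ell\ \ge\ p\cdot\ell+\kappa\max\{\theta,\,2M/3\}. \tag{2}$$
*If $\mathcal D$ is a subset of an inner product space and $\ell_j=d(\xi_j,y)$, then*
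$$w\cdot\bar\ell\ \ge\ p\cdot\ell+\kappa M. \tag{3}$$

**Proof:** The total weight removed is $2\kappa$, and $p_j=0$ on $J$. This gives the first claim.

The amounts $\mu$ sum to $\kappa$, and $p\cdot\bar\ell=p\cdot\ell$. It therefore suffices to bound $\bar\ell_i+\bar\ell_j$ from below for each chosen pair. If $\ell_i\ge M$ or $\ell_j\ge M$, this sum is at least $M$, which is enough for both inequalities. Otherwise it equals $S=\ell_i+\ell_j$.

Let $\Delta=d(\xi_i,\xi_j)$, so $\Delta\le S$. By the choice of the pair, the advice of $i$, of $j$ and of all experts in the support of $p$ has diameter $\Delta$. By (1), $\theta\le\Delta\le S$ and $M\le\min\{\ell_i,\ell_j\}+\Delta\le3S/2$. This proves (2).

For (3), take $k$ with $p_k>0$ and $\ell_k=M$. Ptolemy's inequality for the points $\xi_i,\xi_j,\xi_k,y$ states that
$$\Delta\,\ell_k\le d(\xi_i,\xi_k)\,\ell_j+d(\xi_j,\xi_k)\,\ell_i .$$
The right side is at most $\Delta S$, so $M\le S$ if $\Delta>0$. If $\Delta=0$, then $M=\ell_i\le S$. □

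The next lemma handles distant outcomes.

**Lemma 3.2** (*Common loss*). *Suppose $P(\mathbf x+s\mathbf 1)\ge P(\mathbf x)+s$ for all $\mathbf x$ and $s\ge0$. Fix $\mathbf x$, the advice and a distribution $p$. If $P(\mathbf x+\ell)-P(\mathbf x)\ge p\cdot\ell$ for all $\ell\in[0,2]^N$ satisfying (1), then the same holds for all $\ell$ satisfying (1).*

**Proof:** Let $s=(\min_j\ell_j-\frac12)_+$ and $\ell'=\ell-s\mathbf 1$. Since the advice has diameter at most one, $\ell'$ satisfies (1) and lies in $[0,\frac32]^N$. Hence $P(\mathbf x+\ell)\ge P(\mathbf x+\ell')+s\ge P(\mathbf x)+p\cdot\ell$. □

## 4. The TWM algorithm—absolute and 0/1 loss settings

We begin with the function used by Harvey et al. (2020), up to sign and scaling:
$$\phi(z)=2z\int_0^ze^{s^2}ds-e^{z^2}=-1+\sum_{k\ge1}\frac{z^{2k}}{k!\,(2k-1)} .$$
It satisfies $\phi''(z)=2e^{z^2}$ and $\phi(z)-z\phi'(z)=-e^{z^2}$. Let $\Gamma$ be the unique positive solution of
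$$\phi(\Gamma)+(N-1)\,\phi\!\left(\frac{\Gamma}{N-1}\right)=0, \tag{4}$$
and put $\Lambda=\Lambda_N=\Gamma^2$. The following estimates are proved in Appendix A.1.

**Lemma 4.1.** *For $N\ge2$, we have $e^{\Lambda}\ge N\Lambda/4$ and*
$$\ln2\le\Lambda\le\min\{\sqrt3\ln N,\ \ln N+\ln\ln N+2\}.$$

Set $a=\Gamma/(N-1)$ and $\nu=1/(\phi'(\Gamma)+\phi'(a))$, and define
$$\psi(z)=\nu\min_{z'\ge z}\{\phi(z')+\phi'(a)z'\}.$$
The minimum is attained at $\bar z=\max\{z,-a\}$. Thus $\psi$ is convex, nondecreasing and continuously differentiable, with $\psi'(z)=2\nu\int_{-a}^{\bar z}e^{s^2}ds$ and minimum value $\psi(-a)$. Moreover,
$$\psi'(\Gamma)=1,\qquad\psi(\Gamma)+(N-1)\psi(-a)=0,\qquad\psi''(z)\ge\Gamma/2\ \text{ for } z\ge\Gamma. \tag{5}$$
The second statement is (4). The third follows from $1/\nu\le4\int_0^\Gamma e^{s\Gamma}ds\le4e^\Lambda/\Gamma$.

For $\lambda>0$ define
$$g(x,\lambda)=\sqrt\lambda\,\psi(x/\sqrt\lambda),\qquad D(x,\lambda)=g(x+\tfrac12,\lambda+\tfrac12)-g(x-\tfrac12,\lambda+\tfrac12)\ge0,$$
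$$F(\mathbf L,\lambda)=\lambda-\sum_jg(\lambda-L_j,\lambda),\qquad\Phi(\mathbf L)=\sup_{\lambda>0}F(\mathbf L,\lambda).$$

Algorithm TWM is given in Figure 2. Optimizing over a scalar offset is the usual normalization in follow-the-regularized-leader methods. Here the offset $\lambda$ also takes the place of the trial number. The algorithm never restarts, and its weights depend only on $\mathbf L$.

> **TWM**
>
> - **Initialize** $\mathbf L\leftarrow\mathbf 0$.
> - **For** each trial:
>   - Find $\lambda>0$ maximizing $F(\mathbf L,\lambda)$.
>   - $w_j\leftarrow D(\lambda-L_j,\lambda)$ for $j=1,\dots,N$.
>   - **Receive** the advice and **predict** using $p=\mathrm{TRIM}(w)$.
>   - **Receive** the outcome and set $\mathbf L\leftarrow\mathbf L+\ell$.

*Figure 2. The TWM algorithm.*

**Lemma 4.2** (*One expert*). *The function $g$ is jointly convex. For $|r|\le u\le\frac12$,*
$$g(x+r,\lambda+u)\le g(x,\lambda)+rD(x,\lambda).$$

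**Proof:** Let $f(x,\lambda)=\sqrt\lambda\,\phi(x/\sqrt\lambda)$. We write $f$ as a mixture over learning rates, in the spirit of Koolen and van Erven (2015):
$$f(x,\lambda)=\frac1{\sqrt\pi}\int_{-\infty}^{\infty}\frac{\cosh(sx)\,e^{-s^2\lambda/4}-1}{s^2}\,ds .$$
Indeed, both sides are even in $x$, equal $-\sqrt\lambda$ at $x=0$, and have second $x$-derivative $2e^{x^2/\lambda}/\sqrt\lambda$.

The integrand is convex in $(x,\lambda)$. Hence so are $f$ and the partial minimum
$$g(x,\lambda)=\nu\min_{x'\ge x}\{f(x',\lambda)+\phi'(a)x'\}.$$
Since $\cosh(s/2)\le e^{s^2/8}$, the integral also gives
$$f(x+\tfrac12,\lambda+\tfrac12)+f(x-\tfrac12,\lambda+\tfrac12)\le2f(x,\lambda).$$
Put $g_\pm=g(x\pm\frac12,\lambda+\frac12)$. If $x'$ attains the minimum for $g(x,\lambda)$, then $x'\pm\frac12$ is feasible for $g_\pm$. Therefore $g_++g_-\le2g(x,\lambda)$. By convexity,
$$g(x+r,\lambda+u)\le(1-2u)g(x,\lambda)+(u+r)g_++(u-r)g_-\le g(x,\lambda)+r(g_+-g_-).\quad\square$$

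In particular, the maximization in Figure 2 is a concave problem in one variable.

**Lemma 4.3** (*Size of the potential*). *For $\mathbf L\ge\mathbf 0$ the supremum defining $\Phi$ is attained, and*
$$0<\Phi(\mathbf L)\le L^*+\sqrt{\Lambda L^*}+\Lambda+1 .$$

**Proof:** Let $z_j=(\lambda-L_j)/\sqrt\lambda$ and $z^*=(\lambda-L^*)/\sqrt\lambda$. By (5),
$$\sum_j\psi(z_j)\ge\psi(z^*)+(N-1)\psi(-a)\ge z^*-\Gamma+\tfrac\Gamma4(z^*-\Gamma)_+^2 .$$
Consequently,
$$F(\mathbf L,\lambda)\le L^*+\Gamma\sqrt\lambda\left(1-\tfrac14(z^*-\Gamma)_+^2\right). \tag{6}$$
Thus $F\to-\infty$ as $\lambda\to\infty$. Since $z_j\le\sqrt\lambda$, $\psi(0)<0$ and $\psi$ is bounded below, $F$ tends to zero through positive values as $\lambda\to0$. So $F$ attains a positive maximum.

Let $s_0$ be the positive root of $s^2-\Gamma s=L^*$. Then $\Gamma\le s_0\le\sqrt{L^*}+\Gamma$. If $\sqrt\lambda\le s_0$, then (6) is at most $L^*+\Gamma s_0$. If $\sqrt\lambda=s_0+v$ with $v>0$, then $z^*-\Gamma\ge v$, and (6) is at most
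$$L^*+\Gamma\left(s_0+v-s_0v^2/4\right)\le L^*+\Gamma s_0+\Gamma/s_0\le L^*+\Gamma s_0+1.\quad\square$$

**Theorem 4.1.** *Let $\mathcal D$ be a subset of an inner product space, of diameter at most one. On every finite sequence,*
$$L_{\rm TWM}-L^*\le\sqrt{\Lambda_NL^*}+\Lambda_N+1 .$$

**Proof:** Consider one trial. Lemma 4.2 with $r=u=\frac12$ gives
$$F(\mathbf L,\lambda+\tfrac12)\ge F(\mathbf L,\lambda)+(1-W)/2 .$$
Since $\lambda$ is a maximizer, $W\ge1$, and the call to TRIM is legitimate.

Now take $u=M/2\le\frac12$ and $r_j=u-\bar\ell_j\in[-u,u]$. Using the monotonicity of $g$ in $x$, then Lemma 4.2, and then (3),
$$\begin{aligned}\Phi(\mathbf L+\ell)&\ge F(\mathbf L+\bar\ell,\lambda+u)\ge\Phi(\mathbf L)+u-\sum_jw_jr_j\\&=\Phi(\mathbf L)+w\cdot\bar\ell-\kappa M\ \ge\ \Phi(\mathbf L)+p\cdot\ell .\end{aligned}$$
Summing over the trials gives $L_{\rm TWM}\le\Phi(\mathbf L)-\Phi(\mathbf 0)$, and Lemma 4.3 completes the proof. □

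**Corollary 4.1.** *The bound of Theorem 4.1 holds for the absolute loss with real outcomes and for the 0/1 loss over any alphabet. Its canonical constant is at most*
$$\min\left\{3^{1/4},\ \sqrt{1+\frac{\ln\ln N+2}{\ln N}}\right\}<1.32 .$$

**Proof:** Represent the symbols of the alphabet by orthogonal vectors of length $1/\sqrt2$, and apply Lemma 4.1. □

## 5. The TWM algorithm—general metric setting

In a general metric space we must use (2) in place of (3). We compensate by trimming slightly more. Let $A\ge1$ be an absolute constant, to be chosen below, and set
$$L_0=2A^2\Lambda,\qquad K(\lambda)=A\left(\frac{2\sqrt\lambda}{\Gamma}+\Lambda\ln\frac\lambda\Lambda\right),$$
$$\Phi^+(\mathbf L)=\max_{\lambda>0}\{F(\mathbf L+L_0\mathbf 1,\lambda)+K(\lambda)\}.$$
The objective is concave. It tends to $-\infty$ as $\lambda\to0$, and also as $\lambda\to\infty$ by (6), so the maximum exists. In each trial, algorithm TWM$^+$ finds the maximizer $\lambda$, sets
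$$x_j=\lambda-L_j-L_0,\qquad z_j=x_j/\sqrt\lambda,\qquad w_j=\psi'(z_j),$$
and predicts using $\mathrm{TRIM}(w)$.

For the analysis let $h(x,\lambda)=2\nu e^{\bar z^2}/\sqrt\lambda$, where $\bar z=\max\{x/\sqrt\lambda,-a\}$. Differentiation gives $\partial_\lambda g=-h/4$ everywhere and $\partial_x^2g\le h$ almost everywhere. Put
$$h_j=h(x_j,\lambda),\qquad H=\sum_jh_j,\qquad\eta=\frac{\Gamma}{\sqrt\lambda},\qquad\omega=\frac\eta\Lambda+\eta^2 .$$
Then $K'(\lambda)=A\omega$, and the optimality of $\lambda$ reads
$$W=1+A\omega+H/4. \tag{7}$$
In particular $W>1$. Until $A$ is fixed, the constants in $O(\cdot)$ are absolute and do not depend on $A$. We freely use $\Lambda\ge\ln2$.

**Lemma 5.1** (*Curvature*). *At the maximizer, $A\eta\le1$, $z_j\le O(\Gamma)$ for all $j$, and $H=O(\eta)$. For any $\ell$ satisfying (1), $\sum_{j\in J}h_j=O(\omega)$.*

**Proof:** Some $w_j$ is positive, so some $z_j$ exceeds $-a\ge-\Gamma$. Hence $\lambda+\Gamma\sqrt\lambda>2A^2\Lambda$, which forces $\sqrt\lambda\ge A\Gamma$. Thus $A\eta\le1$ and $A\omega=O(1)$.

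By (5) and the identity $\phi(z)-z\phi'(z)=-e^{z^2}$, we have $\Gamma=\nu e^\Lambda+(N-1)\nu e^{a^2}$. Lemma 4.1 then gives $\nu\le\Gamma e^{-\Lambda}\le4/(N\Gamma)$ and $a^2\le\sqrt3$. Also,
$$e^{\bar z^2}=e^{a^2}+\int_{-a}^{\bar z}2se^{s^2}ds\le e^{a^2}+z_+\psi'(z)/\nu .$$
Therefore, for every set $I$ of experts,
$$\sum_{j\in I}h_j\le O(\eta/\Lambda)+\frac{2\max_j(z_j)_+}{\sqrt\lambda}\sum_{j\in I}w_j. \tag{8}$$

Since $z_j\le\sqrt\lambda$, (8) gives $H\le O(1)+2W$. Substituting in (7) yields $W=O(1)$. By (5), $\psi'(z)\ge1+\Gamma(z-\Gamma)/2$ for $z\ge\Gamma$, so $z_j\le O(\Gamma)$. A second use of (8) now gives $H=O(\eta)$. Finally, Lemma 3.1 and (7) give $\sum_{j\in J}w_j\le A\omega+H/4$, so
$$\sum_{j\in J}h_j=O(\eta/\Lambda+\eta A\omega+\eta H)=O(\omega).\quad\square$$

**Theorem 5.1.** *For a sufficiently large absolute constant $A$, in every metric space and on every finite sequence,*
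$$L_{{\rm TWM}^+}-L^*\le\sqrt{L^*\big(\ln N+\ln\ln N+O(1)\big)}+O\!\left(\ln N\cdot\ln\Big(2+\frac{L^*}{\ln N}\Big)\right).$$

**Proof:** We show that $\Phi^+$ grows by at least $p\cdot\ell$ in each trial. Replacing $\lambda$ by $\lambda+s$ shows that $\Phi^+(\mathbf L+s\mathbf 1)\ge\Phi^+(\mathbf L)+s$. By Lemma 3.2 we may assume $\ell\in[0,2]^N$.

Let $u=(m+M)/2$ and $r_j=u-\bar\ell_j$. Then $|r_j|\le\theta/2$ for $j\notin J$, and $|r_j|\le M\le2$ for all $j$.

On the rectangle $|x-x_j|\le2$, $\lambda\le\lambda'\le\lambda+2$, Lemma 5.1 gives $|\bar z|=O(\Gamma)$. Both partial derivatives of $\ln h$ are therefore $O(\eta)$ there, and $h=(1+O(\eta))h_j$. Expanding first in $x$ and then in $\lambda$,
$$g(x_j+r_j,\lambda+u)\le g(x_j,\lambda)+w_jr_j+h_j\left(\frac{r_j^2}2-\frac u4\right)+O(\eta h_jM).$$
By Lemma 5.1, the error terms sum to $O(M\omega)$, and $\sum_jh_jr_j^2/2\le H\theta^2/8+O(M\omega)$. Since $A/\lambda=O(1)$, we also have
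$$K(\lambda+u)-K(\lambda)\ge uK'(\lambda+2)\ge uA\omega(1-2/\lambda)\ge uA\omega-O(M\omega).$$

We bound $\Phi^+(\mathbf L+\ell)\ge\Phi^+(\mathbf L+\bar\ell)$ from below by evaluating the objective at $\lambda+u$:
$$\Phi^+(\mathbf L+\ell)-\Phi^+(\mathbf L)\ge w\cdot\bar\ell+u\left(1+A\omega+\frac H4-W\right)-\frac{H\theta^2}8-O(M\omega).$$
The coefficient of $u$ vanishes by (7). Applying (2) with $\kappa=H/8+A\omega/2$, and using $\theta\le1$, the right side is at least
$$p\cdot\ell+\tfrac13AM\omega-O(M\omega).$$
Fix $A$ so large that this is at least $p\cdot\ell$.

Taking $\lambda=L_0$ shows $\Phi^+(\mathbf 0)\ge0$. Thus $L_{{\rm TWM}^+}\le\Phi^+(\mathbf L)$ for the final loss vector $\mathbf L$. At its maximizer, $\max_jz_j\le O(\Gamma)$ implies $\sqrt\lambda\le\sqrt{L^*}+O(\Gamma)$. By (6),
$$\begin{aligned}\Phi^+(\mathbf L)&\le L^*+L_0+\Gamma\sqrt\lambda+K(\lambda)\\&\le L^*+(\Gamma+2A/\Gamma)\sqrt{L^*}+O\big(\Lambda\ln(2+L^*/\Lambda)\big).\end{aligned}$$
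Since $(\Gamma+2A/\Gamma)^2=\Lambda+O(1)$, the theorem follows from Lemma 4.1. □

## 6. A reduction to the binary game

We now replace the explicit potential by the value function of the binary game. Its definition through random walks on trees follows Filmus et al. (2023). We smooth it with exponentially decaying noise, a device whose multiplicative stability was exploited by Kalai and Vempala (2005).

**Theorem 6.1.** *Let $R:[0,\infty)\to[0,\infty)$ be concave, nondecreasing and $b$-Lipschitz. Suppose some algorithm for the binary game with $N$ experts has regret at most $R(L^*)$ on all sequences. Then for every $0<\varepsilon\le1$ there is an algorithm for $N$ experts that, in every metric space and on all sequences, satisfies*
$$L_{\rm ALG}-L^*\le(1+\varepsilon)R(L^*)+\frac{65(1+b)N}{\varepsilon}.$$

**Proof:** Extend $R$ linearly with slope $b$ to negative arguments, and let $B(l)=l+R(l)$.

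*The value function.* Consider a finite full binary tree whose internal nodes are labeled with advice vectors in $\{0,1\}^N$. Fair random outcomes define a walk from the root to a leaf. Let $\tau$ be its length and $X_j$ the loss of expert $j$ along it. For $\mathbf x\in\mathbb R^N$ define
$$V(\mathbf x)=\inf_{\text{trees}}E\Big[B\big(\min_j(x_j+X_j)\big)-\tau/2\Big].$$
Every binary algorithm has expected loss $E\tau/2$ on such a walk, so the hypothesis gives $V(\mathbf 0)\ge0$. Each function under the infimum is concave, nondecreasing and $(1+b)$-Lipschitz in $\|\cdot\|_\infty$. Hence $V$ is finite and has these properties too.

For $s\ge0$ and $v\in\{0,1\}^N$ we have
$$V(\mathbf x)\le B(\min_jx_j),\qquad V(\mathbf x+s\mathbf 1)\ge V(\mathbf x)+s, \tag{9}$$
$$V(\mathbf x+v)+V(\mathbf x+\mathbf 1-v)\ge2V(\mathbf x)+1. \tag{10}$$
The first inequality uses the one-node tree, and the second uses $B(l+s)\ge B(l)+s$. For (10), join two trees under a root labeled $v$.

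*Smoothing.* Let $\delta=\varepsilon/16$. Let $V_0$ be the convolution of $V$ with a smooth symmetric density supported in $[-1,1]^N$. All derivatives of $V_0$ of positive order are bounded. Define $U(\mathbf x)=EV_0(\mathbf x+Y)$, where $Y$ has density proportional to $e^{-\delta\|y\|_\infty/2}$.

The function $U$ is smooth, concave and nondecreasing, and $U\le V$ by Jensen's inequality. So it also satisfies (9) and (10). The variable $\|Y\|_\infty$ has a gamma distribution with mean $2N/\delta$, whence
$$U(\mathbf 0)\ge-(1+b)(32N/\varepsilon+1). \tag{11}$$

Let $G$ be any of the functions $\partial_jU$, $\sum_j\partial_jU-1$, or $-q^{\mathsf T}(\nabla^2U)q$ for a fixed vector $q$. Each is the convolution of a nonnegative function with the density of $Y$. Comparing shifted densities gives, for all $v\in\mathbb R^N$,
$$e^{-\delta\|v\|_\infty/2}\,G(\mathbf x)\le G(\mathbf x+v)\le e^{\delta\|v\|_\infty/2}\,G(\mathbf x). \tag{12}$$

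*Curvature.* Fix $\mathbf x$. Let $w=\nabla U(\mathbf x)$, $Q=-\nabla^2U(\mathbf x)$ and $Q[v]=v^{\mathsf T}Qv$. Then $w\ge0$, $W\ge1$ by (9), and $Q$ is positive semidefinite. Differentiating (12) at $v=\mathbf 0$ for $G=\sum_j\partial_jU-1$ gives
$$|v^{\mathsf T}Q\mathbf 1|\le\delta\kappa\|v\|_\infty. \tag{13}$$
For $v\in\{0,1\}^N$, Taylor's formula together with (10) and (12) gives
$$1\le W-\tfrac12e^{-\delta}\big(Q[v]+Q[\mathbf 1-v]\big).$$
Since $Q[2v-\mathbf 1]\le2Q[v]+2Q[\mathbf 1-v]$ and $Q[\cdot]$ is convex, it follows that
$$Q[\sigma]\le8\kappa e^\delta\qquad\text{for all }\sigma\in[-1,1]^N. \tag{14}$$

*One trial.* Multiply all distances by $\rho=1/(1+\varepsilon)$. The algorithm lets $\mathbf x$ be the vector of scaled cumulative losses and predicts using $p=\mathrm{TRIM}(\nabla U(\mathbf x))$. We claim that the scaled losses $\ell$ of the trial satisfy
$$U(\mathbf x+\ell)-U(\mathbf x)\ge p\cdot\ell. \tag{15}$$
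By Lemma 3.2 we may assume $\ell\in[0,2]^N$. The scaling ensures $\theta\le\rho$.

Let $\tilde\ell_j=\max\{\bar\ell_j,m\}$. Then $\tilde\ell=u\mathbf 1+\frac\theta2\sigma$, with $u=(m+M)/2$ and $\sigma\in[-1,1]^N$. By (13) and (14),
$$Q[\tilde\ell]\le\delta\kappa(u^2+u\theta)+2\kappa e^\delta\theta^2\le2\kappa(\delta M+e^\delta\rho\theta),$$
where we used $u^2+u\theta\le M^2\le2M$. Monotonicity and (12) give
$$U(\mathbf x+\ell)\ge U(\mathbf x+\bar\ell)\ge U(\mathbf x+\tilde\ell)-e^\delta\,w\cdot(\tilde\ell-\bar\ell),$$
$$U(\mathbf x+\tilde\ell)\ge U(\mathbf x)+w\cdot\tilde\ell-\tfrac12e^\delta Q[\tilde\ell].$$
The vector $\tilde\ell-\bar\ell$ is supported on $J$, so $w\cdot(\tilde\ell-\bar\ell)\le2\kappa M$ by Lemma 3.1. Altogether,
$$U(\mathbf x+\ell)-U(\mathbf x)\ge w\cdot\bar\ell-\kappa\left[2(e^\delta-1)M+\delta e^\delta M+e^{2\delta}\rho\theta\right].$$
Let $T=\max\{\theta,2M/3\}$. Since $\delta\le1/16$ and $1-\rho\ge\varepsilon/2=8\delta$, the bracket is at most
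$$T\left(3(e^\delta-1)+\tfrac32\delta e^\delta+(e^{2\delta}-1)+\rho\right)\le T(8\delta+\rho)\le T .$$
Now (2) proves (15).

Summing (15) over the trials and using (9) and (11),
$$\rho L_{\rm ALG}\le\rho L^*+R(\rho L^*)+(1+b)(32N/\varepsilon+1).$$
Dividing by $\rho\ge\frac12$ gives the theorem. □

**Corollary 6.1.** *For every $N\ge2$ and every metric space $\mathcal D$, $c_N(\mathcal D)\le c_N$. Equality holds if $\mathcal D$ has two points at distance one. Moreover, for independent standard normal $Z_1,\dots,Z_N$,*
$$\frac1{\sqrt2}\,E\max_jZ_j\ \le\ c_N\ \le\ \sqrt{\Lambda_N}.$$
*In particular, $c_N^2=\ln N+O(\ln\ln N)$ as $N\to\infty$. For two experts, $c_2=\sqrt{\Lambda_2}\approx0.924\approx1.11\sqrt{\ln2}$.*

**Proof:** For $c>c_N$, apply Theorem 6.1 with $R(l)=c\sqrt{l+1}+k$ for a suitable constant $k$. Letting $c\to c_N$ and $\varepsilon\to0$ gives $c_N(\mathcal D)\le c_N$.

Conversely, suppose $d(y_0,y_1)=1$, and run an algorithm for $\mathcal D$ on sequences over $\{y_0,y_1\}$. When it predicts $\hat y$, predict the bit $1$ with probability $\min\{1,d(\hat y,y_0)\}$. By the triangle inequality, this does not increase the loss for either outcome. So $c_N\le c_N(\mathcal D)$.

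The upper bound on $c_N$ is Theorem 4.1, and the lower bounds are proved in Appendix A.2. The asymptotic statement follows from Lemma 4.1 and the standard estimate $E\max_jZ_j=\sqrt{2\ln N}-O(\ln\ln N/\sqrt{\ln N})$. □

*Remark.* It is essential that $p$ depends on the current advice. An algorithm that fixes $p$ beforehand, as the 0/1 version of WMVP does, has a coefficient of $\sqrt{L^*}$ at least $E\max_jZ_j\sim\sqrt{2\ln N}$ (Appendix A.2). The same lower bound applies to every algorithm when the experts' losses are arbitrary numbers in $[0,1]$.

## 7. Concluding remarks

We have shown that all metric losses of unit scale share one optimal canonical constant, and that this constant tends to $1$. For $N\ge3$ we have bounded $c_N$ but have not computed it.

Several questions remain. Can the factor $1+\varepsilon$ in Theorem 6.1 be removed, or its additive term be made logarithmic in $N$? Does the bound of Theorem 4.1 hold unchanged in every metric space? Finally, our algorithms know a bound on the diameter of the advice, and it would be useful to retain the optimal constant without it.

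## Appendix A: Some proofs

### A.1. Proof of Lemma 4.1

Let $S(t)=\sum_{k\ge1}t^k/(k!(2k-1))$ and $G(t)=S(t)+(N-1)S(t/(N-1)^2)$. The function $G$ is increasing, and (4) says that $G(\Lambda)=N$. Comparing coefficients, using $(k+1)/2\le2k-1\le2(k+1)$, gives
$$S(t)+\frac t{N-1}\le G(t)\le2S(t),\qquad\frac{e^t-1-t}{2t}\le S(t)\le\min\left\{e^t-1,\frac{2e^t}t\right\}.$$
From $2\le N\le2S(\Lambda)$ we get $\Lambda\ge\ln2$ and $e^\Lambda\ge N\Lambda/4$.

Next let $\alpha=1/\sqrt3$ and $t=\sqrt3\ln N$, so that $N=e^{\alpha t}$. By induction, $\alpha^k\le1/(2k-1)$ for $k\ge2$. Hence $S(t)\ge N-1+(1-\alpha)t$, which exceeds $N$ if $t\ge3$. If $t<3$, the inequality $x/(e^x-1)\ge1-x/2$ gives $t/(N-1)\ge\sqrt3-t/2$, and so
$$G(t)-N\ge\sqrt3-1-(\alpha-\tfrac12)t>0 .$$
In both cases $\Lambda\le\sqrt3\ln N$. Finally, $S(\Lambda)\le N$ yields
$$e^\Lambda\le1+(2N+1)\Lambda\le1+\sqrt3(2N+1)\ln N\le e^2N\ln N.\quad\square$$

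### A.2. Lower bounds (applied in Corollary 6.1)

Suppose a binary algorithm has regret at most $c\sqrt{L^*}+k$ on all sequences.

*The case of general $N$.* This is the argument of Cesa-Bianchi et al. (1997). Let the advice and outcomes be independent fair bits for $n$ trials. The algorithm's expected loss is $n/2$. By the central limit theorem, its expected regret is $(\frac12+o(1))\sqrt n\,E\max_jZ_j$. Since $E\sqrt{L^*}\le\sqrt{n/2}$, we obtain $c\ge E\max_jZ_j/\sqrt2$.

For the remark after Corollary 6.1, let each expert err independently with probability $q$. If $p$ is chosen independently of the current errors, the expected loss is $qn$. The same calculation gives $c\ge\sqrt{1-q}\,E\max_jZ_j$, and we let $q\to0$.

*The case $N=2$.* We adapt the stopping argument of Harvey et al. (2020). Here $\phi(\Gamma)=0$. Assume $c<\Gamma$ and choose $c<c'<c''<\Gamma$. Let the experts always advise $0$ and $1$ respectively, and let the outcomes be fair bits.

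Half the difference between the experts' losses is a random walk $X_t$ with steps $\pm\frac12$, and $L^*=t/2-|X_t|$ at time $t$. Put $\lambda_t=\lambda_0+t/2$, and let $\tau$ be the first time that $|X_t|\ge c'\sqrt{\lambda_t}$. For every $n$, the regret guarantee implies
$$E|X_{\tau\wedge n}|\le c\,E\sqrt{\lambda_{\tau\wedge n}}+k. \tag{16}$$

For large $\lambda_0$ we have $|X_t|\le c''\sqrt{\lambda_t}$ for all $t\le\tau$. With $f$ as in Lemma 4.2, this gives $f(X_t,\lambda_t)\le\phi(c'')\sqrt{\lambda_t}$, where $\phi(c'')<0$.

Now $\partial_\lambda f+\frac14\partial_x^2f=0$, and both $\partial_x^4f$ and $\partial_\lambda^2f$ are $O(\lambda^{-3/2})$ when $x/\sqrt\lambda$ is bounded. By Taylor's formula, the conditional expected increment of $f(X_t,\lambda_t)$ before $\tau$ is $O(\lambda_t^{-3/2})$, which is summable. Thus $Ef(X_{\tau\wedge n},\lambda_{\tau\wedge n})$ is bounded below uniformly in $n$. It follows that $\tau<\infty$ almost surely and $E\sqrt{\lambda_\tau}<\infty$.

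Fatou's lemma and (16) give $c'E\sqrt{\lambda_\tau}\le cE\sqrt{\lambda_\tau}+k$. Hence $(c'-c)\sqrt{\lambda_0}\le k$, which is false for large $\lambda_0$. □

## References

Auer, P., Cesa-Bianchi, N., & Gentile, C. (2002). Adaptive and self-confident on-line learning algorithms. *Journal of Computer and System Sciences, 64*, 48–75.

Boyer, R., & Moore, J. (1991). MJRTY: A fast majority vote algorithm. In *Automated Reasoning: Essays in Honor of Woody Bledsoe*. Kluwer.

Brânzei, S., & Peres, Y. (2019). Online learning with an almost perfect expert. *Proceedings of the National Academy of Sciences, 116*. arXiv:1807.11169.

Calder, J., & Drenska, N. (2026). On prediction from expert advice with more than five experts. arXiv:2610.05186.

Cesa-Bianchi, N., Freund, Y., Haussler, D., Helmbold, D., Schapire, R., & Warmuth, M. (1997). How to use expert advice. *Journal of the ACM, 44*, 427–485.

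de Rooij, S., van Erven, T., Grünwald, P., & Koolen, W. (2014). Follow the leader if you can, hedge if you must. *Journal of Machine Learning Research, 15*, 1281–1316.

Filmus, Y., Hanneke, S., Mehalel, I., & Moran, S. (2023). Optimal prediction using expert advice and randomized Littlestone dimension. In *COLT*. arXiv:2302.13849.

Freund, Y., Harvey, N., Portella, V., Qi, Y., & Wang, Y.-X. (2026). A second order regret bound for NormalHedge. arXiv:2602.08151.

Freund, Y., & Schapire, R. (1997). A decision-theoretic generalization of on-line learning and an application to boosting. *Journal of Computer and System Sciences, 55*, 119–139.

Harvey, N., Liaw, C., Perkins, E., & Randhawa, S. (2020). Optimal anytime regret for two experts. In *FOCS*.

Harvey, N., Liaw, C., & Portella, V. (2024). Continuous prediction with experts' advice. *Journal of Machine Learning Research, 25*. arXiv:2206.00236.

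Haussler, D., Kivinen, J., & Warmuth, M. (1998). Sequential prediction of individual sequences under general loss functions. *IEEE Transactions on Information Theory, 44*, 1906–1925.

Kalai, A., & Vempala, S. (2005). Efficient algorithms for online decision problems. *Journal of Computer and System Sciences, 71*, 291–307.

Koolen, W., & van Erven, T. (2015). Second-order quantile methods for experts and combinatorial games. In *COLT*.

Vovk, V. (1990). Aggregating strategies. In *COLT* (pp. 371–383).

Yaroshinsky, R., El-Yaniv, R., & Seiden, S. (2004). How to better use expert advice. *Machine Learning, 55*, 271–309.
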